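# Counting Inconsistent Hypotheses in Partial Learning of Recursive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An essentially consistent partial learner may issue finitely many hypotheses which do not reproduce the data seen so far. This paper investigates how many such exceptions are needed, for total recursive learners reading functions from $\mathbb N$ to $\mathbb N$ in their natural order. If a class is behaviourally correctly learnable with at most $n$ semantic mind changes on each member, then $(n+1)(n+2)/2$ exceptions suffice on every function, and one fewer on the members. Both numbers are optimal. For explanatory learning with $a$ anomalies and $m$ mind changes, the optimal numbers are $(m+1)(a+1)(a+2)/2$ and one fewer. When exceptions are counted by ordinals, essentially globally consistent partial learning forms a proper hierarchy of length $\omega_1^{CK}$. In the worst case, a union costs the natural sum, and a confident behaviourally correct learner of semantic rank $\lambda$ costs $\omega\cdot\lambda$, for every recursive limit ordinal $\lambda\ge\omega^2$. Finally, some confidently partially learnable class needs no exceptions at all, yet each of its confident partial learners makes infinitely many on some member.

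## 1 Introduction

In the model of Gold [9], a learner reads the values of a recursive function and has to converge to a program for it. Bārzdiņš [3] asked only for semantic convergence, which gives behaviourally correct learning. Osherson, Stob and Weinstein [11] introduced partial learning, where exactly one hypothesis recurs infinitely often and this hypothesis is correct. One partial learner succeeds on all recursive functions. This is no longer so if hypotheses must be consistent with the data, a setting studied by Jain and Stephan [10].

Gao and Stephan [7] proposed to tolerate finitely many inconsistent hypotheses. A learner is *essentially class consistent* if it meets this requirement on the functions to be learnt, and *essentially globally consistent* if it meets it on all functions. They showed that behaviourally correctly learnable classes have partial learners of the first kind and that confidently behaviourally correctly learnable classes have partial learners of the second kind. They also showed that the second criterion is closed under union [7, Theorems 21, 27 and 29].

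These theorems say only that the number of exceptions is finite. The present work determines how far that number can be reduced. Each line of the following table gives an upper bound which is attained by some class. The ordinal ranks are defined in Section 3, and all ordinals are recursive.

| Assumption on the class | Exceptions on arbitrary functions | Theorems |
|---|---|---|
| Behaviourally correctly learnable with at most $n$ semantic mind changes on each member | $\frac{(n+1)(n+2)}2$ | 5, 11 |
| Explanatorily learnable with at most $a$ anomalies and $m$ mind changes | $\frac{(a+1)(a+2)}2\,(m+1)$ | 6, 13 |
| Explanatorily learnable with at most $a$ anomalies and syntactic rank at most $\beta\ge1$ | $\frac{(a+1)(a+2)}2\cdot\beta$ | 6, 13 |
| Behaviourally correctly learnable with semantic rank at most $\lambda$, for a limit $\lambda\ge\omega^2$ | $\omega\cdot\lambda$ | 7, 16 |
| Union of two classes needing $\alpha$ and $\beta$ exceptions | natural sum of $\alpha$ and $\beta$ | 15 |

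In the first two lines, the optimal bound on the members of the class is smaller by exactly one. Thus syntactic mind changes have a linear cost, whereas semantic mind changes and anomalies have a quadratic one. This may be unexpected, since a program with $a$ anomalies has only $a+1$ successive corrected versions, counting itself. The reason is that a learner cannot tell slow computations from divergent ones. It therefore has to keep several versions in use, and a single anomaly can make all of them inconsistent.

The last result concerns the interplay of the two constraints studied in [7]. Theorem 17 gives a class which has a confident partial learner and also an everywhere consistent partial learner, but no partial learner which is both confident and essentially class consistent.

The closest earlier lower bound is due to Jain and Stephan [10, Theorem 19]; see also [7, Remark 22]. It says that some class learnable with one mind change has no class consistent partial learner, and it is the case $a=0$, $m=1$ of Theorem 13. Akama and Zeugmann [1] and Case and Kötzing [4] obtained hierarchies for a different relaxation of consistency, in which a learner in the limit may disregard recent data. Gao, Stephan and Zilles [8] combined partial learning with approximation of the target. Counting by ordinals goes back to Freivalds and Smith [6], and its connection with confidence appears in the work of Ambainis, Jain and Sharma [2].

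The proofs use the self-describing classes and movable anomalies of Case and Smith [5], as well as the padding and pigeonhole arguments of [7]. The two new ingredients are the stack algorithm of Lemma 4 and the nested diagonalisation of Lemma 9.

## 2 Notation

For recursion theory, see Rogers [12]. Fix an acceptable numbering $\varphi_0,\varphi_1,\ldots$ of the partial-recursive functions, with approximations $\varphi_{e,s}$, and a pairing function $\langle\cdot,\cdot\rangle$. Let $pad$ be a one-one recursive function with $\varphi_{pad(e,t)}=\varphi_e$. The letter $f$ always denotes a total function from $\mathbb N$ to $\mathbb N$, and $f[s]$ is the string $f(0)\ldots f(s)$. One writes $\varphi_e=^a f$ if $\varphi_e$ is undefined or different from $f$ on at most $a$ arguments, the *anomalies*.

For strings, $\preceq$ and $\prec$ denote the prefix and proper prefix relations, and $\sigma^-$ is $\sigma$ without its last element. The program $patch(e,\sigma)$ follows $\sigma$ below $|\sigma|$ and $\varphi_e$ elsewhere. The *filler* for $\sigma$ is $pad(z,2|\sigma|+1)$, where $z$ is an index of $\sigma0^\infty$ computed from $\sigma$. Throughout,
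$$T(k)=k(k+1)/2.$$

The ordinal product $\alpha\cdot\beta$ consists of $\beta$ copies of $\alpha$. The *natural sum* $\alpha\oplus\beta$ is the least ordinal greater than all $\alpha'\oplus\beta$ with $\alpha'<\alpha$ and all $\alpha\oplus\beta'$ with $\beta'<\beta$.

Let $S$ be a set of nonempty strings without an infinite $\prec$-chain. For every string $\sigma$ put
$$r_S(\sigma)=\sup\{r_S(\tau)+1:\tau\in S,\ \sigma\prec\tau\}.$$
The *rank* $\|S\|$ is the value of $r_S$ at the empty string. The following facts are immediate.

- $\|S\|\le\beta$ iff the members of $S$ can be labelled by ordinals below $\beta$ which strictly decrease under proper extension. For finite $\beta$, this means that every function has at most $\beta$ prefixes in $S$.
- If $\sigma\preceq\tau$ and $j$ prefixes of $\tau$ longer than $\sigma$ belong to $S$, then $r_S(\sigma)\ge r_S(\tau)+j$.

## 3 Learnability

As in [7], a learner is a total recursive function from strings to programs. A program $e$ is *consistent* with $\sigma$ if $\varphi_e(x)\downarrow=\sigma(x)$ for all $x<|\sigma|$. An *exception* of a learner $M$ is a nonempty string $\sigma$ with which $M(\sigma)$ is not consistent. The set of exceptions is denoted by $I(M)$, and the exceptions *on* $f$ are those which are prefixes of $f$.

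**Definition 1.** Let $\mathcal C$ be a class of recursive functions.

i. $M$ *partially learns* $\mathcal C$ if, on each $f\in\mathcal C$, it outputs exactly one program infinitely often and this program computes $f$ [11]. It is *confident* if it outputs exactly one program infinitely often on every function [7].

ii. A partial learner for $\mathcal C$ is *essentially class consistent* if it has finitely many exceptions on each $f\in\mathcal C$. It is *essentially globally consistent* if this holds for every function [7].

iii. $N$ *behaviourally correctly learns* $\mathcal C$ if, on each $f\in\mathcal C$, almost all its hypotheses compute $f$ [3].

iv. $N$ *$Ex^a$-learns* $\mathcal C$ if, on each $f\in\mathcal C$, it converges to some $e$ with $\varphi_e=^a f$ [5]. Explanatory learning is the case $a=0$.

Essential global consistency says precisely that $I(M)$ has no infinite chain. This suggests the following measure.

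**Definition 2.** The *inconsistency rank* $\iota(\mathcal C)$ is the least value of $\|I(M)\|$ over the essentially globally consistent partial learners $M$ for $\mathcal C$. It is defined only if there is such a learner.

The learners $N$ in items iii and iv may output the symbol "?" before their first hypothesis.

**Definition 3.** A nonempty string $\sigma$ is a *syntactic change point* of $N$ if $N(\sigma)$ is the first hypothesis or differs from the preceding one. It is a *semantic change point* if $N(\sigma)$ is the first hypothesis or computes a different partial function from the preceding one. A *mind change* is a change point other than the first. The *syntactic rank* and the *semantic rank* of $N$ are the ranks of the two sets of change points.

These ranks exist exactly when $N$ stabilises, in the respective sense, on every function, that is, when $N$ is confident in the usual sense. A learner with at most $m$ syntactic mind changes on $\mathcal C$ may be assumed to have syntactic rank at most $m+1$, since further changes can be suppressed.

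## 4 Partial learning with few exceptions

All upper bounds of this section come from one algorithm. A *pool* is a recursive map $E$ from nonempty strings to explicitly given finite sets of programs such that $E(\sigma)\subseteq E(\tau)$ whenever $\sigma\preceq\tau$. Put $E(f)=\bigcup_sE(f[s])$.

Let $\ell_f(e)$ be the least argument at which $\varphi_e$ is undefined or differs from $f$, with $\ell_f(e)=\infty$ if $\varphi_e=f$. Let $\Lambda(f)$ be the set of finite values $\ell_f(e)$ with $e\in E(f)$.

**Lemma 4.** *From a pool $E$ and $k\in\{1,2,\ldots,\infty\}$ one can effectively obtain a learner $M_{E,k}$ with the following properties for every function $f$.*

*(a) If $E(f)$ contains an index of $f$ and $|\Lambda(f)|<k$, then $M_{E,k}$ partially learns $f$. For $k=\infty$, the inequality means that $\Lambda(f)$ is finite.*

*(b) If $k$ is finite, then $M_{E,k}$ has at most $T(k)$ exceptions on $f$. If also $|\Lambda(f)|<k$, it has at most $T(k)-1$.*

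**Proof.** At step $s$ the learner has read $f[s]$. A program $e$ *covers* $u$ at step $s$ if $\varphi_{e,s}(x)\downarrow=f(x)$ for all $x\le u$.

The learner keeps a stack of *entries* $(e,t)$, where $e$ is a program and $t$ is the step at which the entry was created. The stack is initially empty. The entry $(e,t)$ *bets* at step $u$ if the learner outputs $pad(e,2t)$ at that step. At a later step, this bet is *open* if $e$ does not yet cover $u$. The bet is *lost* if it stays open forever, that is, if $\ell_f(e)\le u$. A *chain* is a sequence of bets in which each bet after the first belongs to an entry created after the preceding bet was placed.

At step $s$, the first applicable rule is used.

1. If the latest bet of some entry on the stack is not open, take the lowest such entry. Delete all entries above it and let it bet again.
2. Suppose that the open bets, including those of deleted entries, contain no chain of length $k$, and that some $e\in E(f[s])$ covers all steps at which bets have been placed. Then push $(e,s)$ for the least such $e$ and let it bet.
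3. Output the filler for $f[s]$.

Fillers are consistent and never repeated, so the exceptions correspond exactly to the lost bets. Three observations are needed.

- (F1) A lost bet is the last bet of its entry.
- (F2) Along a chain of lost bets, the values $\ell_f(e)$ are finite and strictly increasing. Indeed, if $e$ loses at step $u$ and an entry with program $e'$ is created later, then $\ell_f(e)\le u<\ell_f(e')$ by Rule 2.
- (F3) The latest bets of the entries on the stack, read upwards, form a chain. This holds because an entry which bets again deletes everything above it.

For (a), suppose that every entry bets only finitely often. It is shown first that infinitely many entries are permanent, that is, never deleted. Assume that the lowest $j\ge0$ positions hold permanent entries, and wait until these have stopped betting. Any entry in position $j+1$ from then on is permanent. If there is never such an entry, no more bets are placed. Eventually all open bets are then lost bets, and these contain no chain of length $k$ by (F2). Also, an index of $f$ is eventually in the pool and covers all steps with bets. So Rule 2 applies, a contradiction.

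The last bet of each permanent entry is lost, as otherwise Rule 1 would make this entry or a lower one bet infinitely often. By (F3) there is an infinite chain of lost bets, contradicting (F2).

Hence some entry $(e,t)$ bets infinitely often. By (F1) it loses no bet, so $\varphi_e=f$. Since it is never deleted, the entries below it do not bet after step $t$. Every entry created later is deleted at the next bet of $(e,t)$. Thus $pad(e,2t)$ is the only program output infinitely often.

For (b), let $h(s)$ be the greatest length of a chain of lost bets placed at steps up to $s$, with $h(-1)=0$. Call $h(t-1)$ the *generation* of the entry $(e,t)$. If an entry of generation $i$ loses at step $u$, then $h(u)\ge i+1$.

Consider $p\ge1$ entries of generation $i$ which all lose a bet, created at steps $t_1<\dots<t_p$. Since $h(t_p-1)=i$, none of them places its lost bet before step $t_p$. So the first $p-1$ of them are still on the stack at step $t_p$. Rule 1 does not apply at that step, so their latest bets are open. By (F3) these bets form a chain, and it can be preceded by a chain of $i$ lost bets placed before $t_1$. As Rule 2 is used at step $t_p$, it follows that $i+p-1<k$.

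Therefore only entries of generations $i<k$ lose, and at most $k-i$ in generation $i$. By (F1), there are at most $k+(k-1)+\dots+1=T(k)$ lost bets. If $|\Lambda(f)|<k$, then $h$ never reaches $k$ by (F2). In that case generation $k-1$ loses no bet. ∎

The first application makes no assumption on how the given learner behaves outside the class.

**Theorem 5.** *Let $N$ behaviourally correctly learn $\mathcal C$ with at most $n$ semantic mind changes on each member. Then $\mathcal C$ has a partial learner with at most $T(n+1)$ exceptions on every function and at most $T(n+1)-1$ on every member.*

**Proof.** Let $E(\sigma)$ consist of the hypotheses of $N$ on the nonempty prefixes of $\sigma$. For $f\in\mathcal C$, the programs in $E(f)$ compute at most $n+1$ partial functions, one of which is $f$. So $|\Lambda(f)|\le n$, and $M_{E,n+1}$ is as required. ∎

**Theorem 6.** *If $\mathcal C$ has an $Ex^a$-learner of syntactic rank at most $\beta$, then $\iota(\mathcal C)\le T(a+1)\cdot\beta$. If $\beta=m+1$ is finite, this is witnessed by a learner with at most $(m+1)T(a+1)-1$ exceptions on each member of $\mathcal C$.*

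**Proof.** Let $N$ be the given learner, let $S$ be its set of syntactic change points and let $t=T(a+1)$. For each $e$, take the pool $E_e(\sigma)=\{patch(e,\tau):\tau\preceq\sigma\}$. Put $M(\sigma)=M_{E_e,a+1}(\sigma)$ if $N(\sigma)=e$, and use the filler if $N(\sigma)$ is "?".

Let $N$ converge to $e$ on $f\in\mathcal C$. Then $E_e(f)$ contains an index of $f$, and $\Lambda(f)$ consists of anomalies of $e$. By Lemma 4, $M$ partially learns $f$ and has at most $t-1$ exceptions from the last change point on.

On any function, $M$ has at most $t$ exceptions while a fixed $\eta\in S$ is the latest change point. Label the $j$-th of them by $t\cdot r_S(\eta)+(t-j)$. These labels are below $t\cdot\beta$ and decrease under extension. Both claims follow. ∎

The next theorem applies to all confident behaviourally correct learners and is thus a quantitative form of [7, Theorem 27].

**Theorem 7.** *If $\mathcal C$ has a behaviourally correct learner of semantic rank at most $\beta$, then $\iota(\mathcal C)\le\omega\cdot\beta$.*

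**Proof.** Let $S$ be the set of semantic change points and let $E$ be the pool from Theorem 5. By Lemma 4(a), $M=M_{E,\infty}$ partially learns $\mathcal C$.

Let $\sigma=f[s]$ be an exception of $M$, and let $i=h(s)\ge1$ in the notation of Lemma 4. By (F2), the programs in $E(\sigma)$ compute at least $i$ different partial functions. So $\sigma$ has an $i$-th prefix $\eta$ in $S$. Let $s_0$ be the first step with $h(s_0)=i$. Let $q$ be the number of entries created up to step $s_0$ which have placed no lost bet up to step $s$. All these data depend only on $\sigma$. Label $\sigma$ by $\omega\cdot r_S(\eta)+q$, which is below $\omega\cdot\beta$.

Consider a later exception. If $h$ has grown, then $\eta$ is replaced by a proper extension in $S$. Otherwise the entry which now loses has generation below $i$ and so was created by step $s_0$. By (F1) it has not lost before, so $q$ drops. In both cases the label decreases. ∎

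## 5 The quadratic lower bound

Fix a learner $M$. The aim is to obtain many exceptions from a single undefined value. The constructions use only even values, as the odd ones are reserved for Section 6.

**Definition 8.** Let $(\mu,\nu)$ be a pair of strings and let $x=|\mu|$. Its *hole* is $x$, and its *branches* are the $x+2$ strings $\mu b\nu$ with $b\in\{0,2,\ldots,2x+2\}$. A prefix $\tau$ of a branch is *low* if $|\tau|>x$ and $M(\tau)\le x$. The pair is a *$k$-trap* if each branch has at least $k$ low prefixes. The value $b$, and likewise its branch, is *exposed* if $\varphi_e(x)\downarrow=b$ for some $e\le x$.

At most $x+1$ values are exposed. So some branch is unexposed, and all its low prefixes are exceptions. Note also that a $k$-trap remains one when $\nu$ is lengthened.

The central lemma says that a $k$-trap can be obtained by threatening to leave $k-1$ values undefined.

**Lemma 9.** *There is a procedure $P_k(\sigma)$, uniform in $k$, $\sigma$ and a program for $M$, which enumerates an even-valued partial function $\theta$ on arguments $y\ge|\sigma|$ and has one of the following outcomes.*

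*(i) It returns a $k$-trap $(\mu,\nu)$ with $\sigma\preceq\mu$. It has then defined $\theta$ exactly on the positions $y\ge|\sigma|$ of the branches other than the hole, in agreement with the branches.*

*(ii) It never returns, and $\theta$ is undefined on fewer than $k$ arguments $y\ge|\sigma|$. Moreover, $\lim_sM(f[s])=\infty$ for some $f$ which extends $\sigma$ and $\theta$ and is even from $|\sigma|$ on.*

**Proof.** The procedure $P_0(\sigma)$ at once returns $\mu=\sigma$ with $\nu$ empty. The procedure $P_{k+1}(\sigma)$ runs as follows, with all calls contributing to the same $\theta$.

1. Call $P_k(\sigma)$ and let $(\mu,\nu)$ be the result.
2. If $(\mu,\nu)$ is a $(k+1)$-trap, return it. Otherwise let $x=|\mu|$ and take the least $b$ for which the branch $\mu b\nu$ has exactly $k$ low prefixes. Call $P_k(\mu b\nu)$ and let $(\mu',\nu')$ be the result.
3. If some branch $\mu'b'\nu'$ has a prefix $\tau\succ\mu b\nu$ with $M(\tau)\le x$, take the least such $b'$. Define $\theta(|\mu'|)=b'$, lengthen $\nu$ so that $\mu b\nu=\mu'b'\nu'$, and go to Step 2.
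4. Otherwise define $\theta(x)=b$, replace $(\mu,\nu)$ by $(\mu',\nu')$, and go to Step 2.

Whenever Step 2 is entered, $(\mu,\nu)$ is a $k$-trap and $\theta$ is as described in (i). So (i) holds if the procedure returns.

If some call of $P_k$ does not return, then by induction it leaves fewer than $k$ arguments undefined, and at most the current hole is undefined in addition. The function $f$ supplied by that call witnesses (ii).

It remains to treat the case that Step 2 is entered infinitely often. Each application of Step 3 increases the number of branches with more than $k$ low prefixes. So Step 3 applies at most $x+2$ times for one hole $x$, and Step 4 applies infinitely often. Hence $\sigma$ and $\theta$ together form a total function $f$.

Let $x_0<x_1<\cdots$ be the holes filled in Step 4, and let $\sigma_j$ be the string $\mu b\nu$ at the moment when $x_j$ is filled. Then $\sigma_0\prec\sigma_1\prec\cdots$ are prefixes of $f$. It suffices to show that
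$$M(\tau)>x_j\qquad\text{whenever }\sigma_j\prec\tau\preceq\sigma_{j+1}.$$
Let $(\mu',\nu')$ be the trap which takes over when $x_j$ is filled, and put $\eta=\mu'f(x_{j+1})\nu'$. Then $\eta\preceq\sigma_{j+1}$. For $\tau\preceq\eta$, the inequality holds because the test in Step 3 failed. With respect to the hole $x_{j+1}$, the string $\eta$ has at least $k$ low prefixes and $\sigma_{j+1}$ has exactly $k$. So for $\eta\prec\tau\preceq\sigma_{j+1}$ one has $M(\tau)>x_{j+1}>x_j$. ∎

Once a trap is returned, all threatened anomalies have been withdrawn and only the hole is left. The remaining anomalies can therefore be threatened again.

**Lemma 10.** *For each $a$ there is a procedure $Q_a(\sigma)$, uniform in $\sigma$, which enumerates an even-valued partial function $\theta$ defined on all but at most $a$ of the arguments $y\ge|\sigma|$, and on no others. Call $f$ a completion if it extends $\sigma$ and $\theta$ and is even from $|\sigma|$ on. If $M$ partially learns all completions, then*

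*(a) some completion has at least $T(a+1)-1$ prefixes in $I(M)$ longer than $\sigma$;*

*(b) some string $\sigma\eta$, with $\eta$ even-valued, has at least $T(a+1)$ prefixes in $I(M)$ longer than $\sigma$.*

**Proof.** The procedure first calls $P_{a+1}(\sigma)$. If this call does not return, then at most $a$ arguments stay undefined and $M$ fails to learn some completion, so there is nothing more to prove. Suppose that it returns $(\mu,\nu)$ with hole $x$.

If $a=0$, give $\theta$ the value $0$ on all remaining arguments $y\ge|\sigma|$. Then (a) is trivial, and an unexposed branch witnesses (b).

If $a>0$, leave $\theta(x)$ undefined and try $b=0,2,4,\ldots$ in turn. To try $b$, run $Q_{a-1}(\mu b\nu)$ while searching for a computation which exposes $b$. If one is found, stop the run. Fill with zeros the gaps between the end of $\mu b\nu$ and the largest argument defined by the run, append the new values to $\nu$, and try the next $b$.

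The run for the least unexposed $b$ is never stopped. So $\theta$ is undefined at $x$ and at no more than $a-1$ further arguments $y\ge|\sigma|$. Every completion for this last run is a completion for $Q_a(\sigma)$. Its starting string $\mu b\nu$ has at least $a+1$ prefixes in $I(M)$ longer than $\sigma$. Since $T(a+1)=(a+1)+T(a)$, both claims follow by induction. ∎

It follows that neither bound of Theorem 5 can be lowered, and that a classical class of Case and Smith [5] witnesses this.

**Theorem 11.** *The class $\mathcal S_n=\{f:\varphi_{f(0)}=^nf\}$ is behaviourally correctly learnable with at most $n$ semantic mind changes on each member. Every partial learner for $\mathcal S_n$ has at least $T(n+1)-1$ exceptions on some member and at least $T(n+1)$ exceptions on some function.*

**Proof.** On $f\in\mathcal S_n$, the hypotheses $patch(f(0),f[s])$ change their meaning only when an anomaly is passed, and they are correct after the last one.

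Let $M$ partially learn $\mathcal S_n$. By the Recursion Theorem there is a $d$ such that $\varphi_d(0)=d$ and the remaining values of $\varphi_d$ are those enumerated by $Q_n$ on the one-element string $d$. All completions belong to $\mathcal S_n$, so Lemma 10 gives both bounds. ∎

## 6 The hierarchy of inconsistency ranks

The construction can be iterated by letting a function describe itself several times. An odd value $2\langle c,d\rangle+1$ is called an *announcement* with *tag* $c$ and *program* $d$.

Let $W$ be a recursive set of tags with a recursive well-ordering, and let $o(c)$ be the ordinal position of $c\in W$. The class $\mathcal A(W,a)$ consists of the functions $f$ with the following two properties.

- The announcements in $f$ with tags in $W$ form a nonempty sequence with strictly descending tags.
- The program $d$ of the last of these announcements satisfies $\varphi_d=^af$.

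**Lemma 12.** *Let $M$ partially learn $\mathcal A(W,a)$. Suppose that the tags from $W$ in $\sigma$ are strictly descending and all above $c\in W$. Then*

*(a) some $f\in\mathcal A(W,a)$ extending $\sigma$ has at least $T(a+1)-1$ prefixes in $I(M)$ longer than $\sigma$;*

*(b) some $\tau\succ\sigma$, whose only new announcement has tag $c$, has at least $T(a+1)$ prefixes in $I(M)$ longer than $\sigma$.*

**Proof.** By the Recursion Theorem, choose $d$ such that $\varphi_d$ consists of the string $\sigma'=\sigma\circ(2\langle c,d\rangle+1)$ and the values enumerated by $Q_a(\sigma')$. All completions lie in $\mathcal A(W,a)$, so Lemma 10 applies. ∎

**Theorem 13.** *Let $W$ have order type $\beta\ge1$. Then $\mathcal A(W,a)$ has an $Ex^a$-learner of syntactic rank at most $\beta$, and*
$$\iota(\mathcal A(W,a))=T(a+1)\cdot\beta.$$
*If $\beta=m+1$ is finite, every partial learner for this class has at least $(m+1)T(a+1)-1$ exceptions on some member.*

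**Proof.** The $Ex^a$-learner adopts the program of each announcement with tag in $W$, as long as these tags descend. Labelling a change point by the position of its tag bounds the syntactic rank by $\beta$. So Theorem 6 gives the upper bound on $\iota$.

Let $M$ be an essentially globally consistent partial learner for the class. Write $r=r_{I(M)}$ and $t=T(a+1)$. The following is shown by induction on $\delta\le\beta$: if the tags from $W$ in $\sigma$ descend and all have position at least $\delta$, then $r(\sigma)\ge t\cdot\delta$. For $\gamma<\delta$, apply Lemma 12(b) with the tag in position $\gamma$. The resulting $\tau$ gives
$$r(\sigma)\ge r(\tau)+t\ge t\cdot(\gamma+1),$$
and the supremum of the right side over $\gamma<\delta$ is $t\cdot\delta$. The empty string now yields $\|I(M)\|\ge t\cdot\beta$.

For the last claim, apply Lemma 12(b) with the $m$ largest tags in descending order, and then Lemma 12(a) with the least tag. ∎

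**Corollary 14.** *The values of $\iota$ are exactly the recursive ordinals.*

**Proof.** The empty class has inconsistency rank $0$, and Theorem 13 with $a=0$ gives every other recursive ordinal. Conversely, $I(M)$ is co-r.e. It is a standard consequence of $\Sigma^1_1$-boundedness that every arithmetical well-founded relation on $\mathbb N$ has a recursive ordinal as its rank; see [12, Chapter 16]. ∎

The next result shows that the learner for unions given in [7, Theorem 29] is optimal in the worst case.

**Theorem 15.** *If $\iota(\mathcal C)=\alpha$ and $\iota(\mathcal D)=\beta$, then $\iota(\mathcal C\cup\mathcal D)\le\alpha\oplus\beta$. For all recursive ordinals $\alpha,\beta$, there are such classes for which equality holds.*

**Proof.** Let $M_1,M_2$ witness the two ranks. Following [7], put $e_s=\min\{M_1(f[s]),M_2(f[s])\}$ and
$$M(f[s])=pad(e_s,|\{u<s:e_u<e_s\}|).$$
Then $I(M)\subseteq I(M_1)\cup I(M_2)$. So the labels $r_{I(M_1)}(\sigma)\oplus r_{I(M_2)}(\sigma)$ show that $\|I(M)\|\le\alpha\oplus\beta$. On $f\in\mathcal C\cup\mathcal D$, there is a least number which occurs infinitely often among the $e_s$. One padded version of it is the only program which $M$ outputs infinitely often. This program is consistent with arbitrarily long prefixes of $f$, so it computes $f$.

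For equality one may assume $\alpha,\beta\ge1$. Take disjoint sets of tags $V,W$ of order types $\alpha,\beta$. Let $M$ be an essentially globally consistent partial learner for $\mathcal A(V,0)\cup\mathcal A(W,0)$.

Suppose that the tags from $V$ and from $W$ in $\sigma$ descend separately and have positions at least $\gamma\le\alpha$ and $\delta\le\beta$, respectively. By Lemma 12(b), one can gain an exception while lowering either of $\gamma,\delta$ to any smaller value and keeping the other. By induction and the definition of the natural sum, $r_{I(M)}(\sigma)\ge\gamma\oplus\delta$. Hence $\|I(M)\|\ge\alpha\oplus\beta$. ∎

Semantic convergence remains more expensive than syntactic convergence in the transfinite. For example, explanatory learning with syntactic rank $\omega^2$ costs at most $\omega^2$, while semantic rank $\omega^2$ can cost $\omega^3$.

**Theorem 16.** *For every recursive limit ordinal $\lambda\ge\omega^2$, there is a class $\mathcal C$ with $\iota(\mathcal C)=\omega\cdot\lambda$ which has a behaviourally correct learner of semantic rank at most $\lambda$.*

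**Proof.** Let $W$ have order type $\lambda$, and let $M_0,M_1,\ldots$ list the partial-recursive functions on strings. If $P_k$ is run against a partial $M_e$, it may get stuck. If it returns, the description of $\theta$ in Lemma 9(i) is still valid.

Certain strings, called *bases* and *tasks*, are generated as follows.

- Every one-element string is a base of height $\lambda$.
- If $\sigma$ is a base of height $\delta$, $c\in W$, $o(c)<\delta$ and $k\ge1$, then $\pi=\sigma\circ\langle c,k\rangle$ is a task with parameters $c,k$.
- This task runs $P_k(\pi)$ against $M_{\pi(0)}$. If a trap is returned, its branches are bases of height $o(c)$.

The set of tasks is r.e. Distinct strings generated from the same parent are incomparable. So a task properly extending $\pi$ extends a branch of the trap returned for $\pi$ and has a smaller tag.

Let $\theta_\pi$ consist of $\pi$ and the values enumerated by its run. The class $\mathcal C$ contains all total extensions of $\theta_\pi$, for every task $\pi$ with parameters $c,k$ such that $\theta_\pi$ is undefined on fewer than $k$ arguments.

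First the lower bound is shown. Let $M=M_e$ be an essentially globally consistent partial learner for $\mathcal C$. By Lemma 9(ii), all tasks beginning with $e$ return traps. Let $\sigma$ be a base of height $\delta$ beginning with $e$. For all $\gamma<\delta$ and $k\ge1$, an unexposed branch provides a base of height $\gamma$ with $k$ further exceptions. By induction,
$$r_{I(M)}(\sigma)\ge\sup\{\omega\cdot\gamma+k:\gamma<\delta,\ k\ge1\}=\omega\cdot\delta.$$
Thus $\|I(M)\|\ge\omega\cdot\lambda$.

Next a behaviourally correct learner $N$ is defined. On input $\tau$, it enumerates tasks for $|\tau|$ steps. The *current task* $\pi$ is the longest one found with $\pi\preceq\tau$; if there is none, the output is "?". Let $c,k$ be its parameters. Call $y<|\tau|$ a *fault* if $\theta_\pi(y)$ is undefined or differs from $\tau(y)$. On input $x$, the program $N(\tau)$ first waits until the following two r.e. conditions are verified:

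- $\theta_\pi$ is defined on some argument $y\ge x$;
- there are fewer than $k$ faults $y\le x$.

It then outputs $\tau(x)$ if $x<|\tau|$, and computes $\theta_\pi(x)$ otherwise.

If $f\in\mathcal C$ is witnessed by $\pi$, then the run of $\pi$ does not return, so $\pi$ is eventually always the current task. As soon as the input also includes all undefined places of $\theta_\pi$, every hypothesis computes $f$.

It remains to bound the semantic rank. Let $\tau$ be a semantic change point whose current task $\pi$ has parameters $c,k$. If $\pi$ is also current at $\tau^-$, then the last position $y$ of $\tau$ must be the $j$-th fault for some $j\le k$, and $\theta_\pi$ must be defined somewhere at or above $y$. Label $\tau$ by the first applicable case:

1. $\omega+2\cdot o(c)+1$, if $\pi$ is not current at $\tau^-$;
2. $\omega+2\cdot o(c)$, if the run of $\pi$ returns a trap $(\mu,\nu)$ with $\mu=\tau^-$;
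3. $k-j$, otherwise.

While $\pi$ stays current, the labels decrease, since Case 2 can occur only at the first fault. Now suppose that a longer task, with tag $c'$, is current at a later change point $\tau'$. Then $\tau'$ extends a branch of the trap of $\pi$. On this branch the only fault is the hole, and $\theta_\pi$ is undefined beyond the branch. So $\tau$ falls under Case 1 or Case 2. The label of $\tau'$ is at most $\omega+2\cdot o(c')+1$, which is less than $\omega+2\cdot o(c)$.

All labels are below $\omega+2\cdot\lambda$. This ordinal equals $\lambda$, because $\lambda$ is a limit and $\lambda\ge\omega^2$. So $N$ has semantic rank at most $\lambda$, and Theorem 7 gives $\iota(\mathcal C)\le\omega\cdot\lambda$. ∎

## 7 Confidence together with consistency

Gao and Stephan [7, Theorems 20 and 24] showed that confident and essentially class consistent partial learning are incomparable. One might still expect that a class learnable under each constraint is learnable under both at once. This fails even for inconsistency rank $0$. The proof adapts the two-part diagonalisation of [7, Theorem 24].

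**Theorem 17.** *There is a confidently partially learnable class $\mathcal C$ with $\iota(\mathcal C)=0$ such that every confident partial learner for $\mathcal C$ has infinitely many exceptions on some member.*

**Proof.** For each partial-recursive $M_e$ there are a *main thread* $e$ and *side threads* $(e,i)$, each of which builds a growing string. Number all threads effectively, and run those with numbers up to $s$ at stage $s$.

- The main thread starts with the one-element string $e$. It searches for a proper extension $\tau$ of its string such that $\varphi_{M_e(\tau)}(x)\downarrow\ne\tau(x)$ for some $x<|\tau|$.
- The side thread $(e,i)$ starts with the string held by the main thread after $i$ actions, once this string exists. It searches for incomparable extensions $\tau,\tau'$ of its own string with $M_e(\tau)\downarrow=M_e(\tau')\downarrow$.

At the first stage $s\ge|\tau|$ by which its search has succeeded, a thread *acts*. It replaces its string by $\tau0^{s+1-|\tau|}$ and begins a new search at the next stage. Let $g(j)$ be a program for the union of the strings of thread number $j$.

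Let $\mathcal C_1$ consist of the total functions built by main threads. Let $\mathcal C_2$ consist of the total functions built by side threads $(e,i)$ whose main thread acts exactly $i$ times. Both classes are explanatorily learnable: one conjectures the program of the main thread $f(0)$, or of its most recently started side thread, respectively. Every union of two explanatorily learnable classes is confidently partially learnable [7, Theorems 6 and 11]. So $\mathcal C=\mathcal C_1\cup\mathcal C_2$ is.

A learner without exceptions works as follows. On input $f[s]$, it selects the least $j$ such that thread number $j$ acts at stage $s$ with new string $f[s]$. It outputs $pad(g(j),2\langle j,q\rangle)$, where $q$ counts the earlier steps at which a number below $j$ was selected. If there is no such $j$, it outputs the filler. Every output is consistent. On $f\in\mathcal C$, there is a least $j$ which is selected infinitely often. Exactly one program, a padded version of $g(j)$, is then output infinitely often, and by consistency it computes $f$. Hence $\iota(\mathcal C)=0$.

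Now let $M_e$ be a confident partial learner for $\mathcal C$. If the main thread $e$ acts infinitely often, it builds a member of $\mathcal C_1$ with infinitely many exceptions.

Otherwise it acts exactly $i$ times for some $i$. Every string has uncountably many total extensions, so by confidence $M_e$ outputs the same program infinitely often on two of them. Therefore every search of the side thread $(e,i)$ succeeds, and this thread builds a member of $\mathcal C_2$. Each pair $\tau,\tau'$ which it finds differs at some $x$. If $\varphi_{M_e(\tau)}(x)$ were defined, it would contradict $\tau$ or $\tau'$, and the main thread would act again. So each such $\tau$ is an exception. ∎

## 8 Conclusion

The finitely many exceptions allowed by essential consistency are a resource which can be measured exactly. Their number grows linearly with syntactic mind changes, quadratically with anomalies and semantic mind changes, and additively under unions. No single recursive ordinal bounds them for all essentially globally consistently partially learnable classes. Asking for confidence in addition can raise their number from zero to infinity.

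Two questions are left open. For infinite semantic ranks which are successors or lie below $\omega^2$, Theorem 7 gives an upper bound, but the exact worst case is not determined here. Furthermore, the traps use unboundedly many values at a hole, so the optimal finite bounds for $\{0,1\}$-valued functions might be smaller.
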